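# The Price of Tuning the Transport Cost: Sharp Post-Selection Limits for Representation-Aware Wasserstein Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The READ method of Wang, Si and Liu (2025) builds a Wasserstein confidence region from a transport cost with one alignment parameter for each of $m$ external sources. These parameters are tuned on the target sample, and the region is proved valid when the tuning criterion has a unique limiting minimizer. We determine how much of this guarantee survives without uniqueness, in the same fixed-dimensional asymptotics, for exactly computed quantiles and $\alpha\le0.3$.

In a fixed homoscedastic regression with orthonormal sources, the cross-validated region can have limiting coverage at most $(1-\alpha/2)^m$. More generally, let the conditional noise variance vary by a factor $\nu\in[1,m]$. The smallest inflation of the radius that protects against every tuning rule is of order $\nu\log(em/\nu)$, for every $\ell_q$ base norm and uniformly over designs, sources and ambient dimensions. For the Euclidean norm it equals $(2+o(1))\nu\log(m/\nu)$ as $m/\nu\to\infty$, and $K$-fold cross-validation attains this worst case. For general smooth losses, no dimension-free inflation exists, even with two sources.

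## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) produces a confidence region along with an estimator. The transport cost determines the shape of the region, and robust Wasserstein profile inference (RWPI) determines its radius. Wang, Si and Liu (2025), henceforth WSL, use the cost to transfer knowledge. Given source directions $\theta_1,\dots,\theta_m$, they charge a displacement $v$ of the covariates

$$\|v\|_q^2+\sum_{j=1}^m\lambda_j(\theta_j^\top v)^2,$$

and select $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ by cross-validation.

The same observations then decide both where the region is centered and in which directions it is narrow. Proposition B.1 of WSL shows that this costs nothing if the candidate list is finite and nondegenerate and has a unique best member in the limit. Sources of equal quality violate the last condition. We ask how far the proposition can be extended, and how much the radius must grow where it cannot.

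### 1.1 Related Works

**Wasserstein inference.** RWPI is due to Blanchet, Kang and Murthy (2019). Its confidence regions were analyzed for a fixed cost by Blanchet, Murthy and Si (2022). Blanchet, Kang, Murthy and Zhang (2019), Ohnemus et al. (2025) and Zhou, Cucuzzella and Zhu (2026) learn transport costs from data. The closest result to ours is Proposition B.1 of WSL. We know of no earlier quantitative bound on the effect of cost selection on RWPI coverage.

**Post-selection inference.** That selection can destroy coverage is well known (Leeb and Pötscher, 2005). We follow Berk et al. (2013) in seeking one correction for all selection rules. The factor $2\log m$ and the weights $r\log(em/r)$ are familiar from subset selection (Foster and George, 1994; Birgé and Massart, 2001). Here the model and the estimand stay fixed, and the data select a norm from a continuum.

**Ridge operators and projections.** A diagonally penalized least squares fit is an average of subset fits (Leamer and Chamberlain, 1976); Dereziński, Khanna and Mahoney (2020) use the determinantal form of this identity. Our Euclidean upper bound combines it with the nesting of ordered smoothers (Kneip, 1994). Our lower bound uses a perturbed simplex, as does the column-selection example of Deshpande et al. (2006).

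### 1.2 Our Contributions

**Cross-validation is a worst-case rule.** We carry the cross-validation expansion of WSL one order further. In our examples the next term breaks ties in favor of a region that is narrow where the estimation error is large. This happens at a fixed, nondegenerate parameter.

**A sharp price.** For regression with variance ratio $1\le\nu\le m$, we match this lower bound, including its leading constant in the Euclidean case. The price is of order $\log m$ under homoscedasticity and rises to order $m$ at $\nu=m$.

**Arbitrary base norms.** The order of the upper bound holds for every base norm, although the regions need not be ellipsoids. The proof rests on a nonlinear version of the averaging identity and a bound on the effect of a few linear constraints.

**General losses.** Outside linear regression, with the Euclidean base norm, $m\ge2$ and $d\ge m^2$, the worst-case price is of order $m\log d$.

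Section 2 states the main result. Sections 3 and 4 give its lower and upper bounds, Section 5 treats general losses, and Section 6 discusses the scope. Proofs are in the Supplementary Material.

## 2 Tuned Wasserstein Confidence Regions

We write $\|\cdot\|$ for the Euclidean norm and fix $\alpha\in(0,0.3]$. The positive constants $c,C$ are universal, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Let $\Theta=[\theta_1,\dots,\theta_m]\in\mathbb R^{d\times m}$. For $M\subseteq[m]$, let $P_M$ project orthogonally onto $L_M=\operatorname{span}\{\theta_j:j\in M\}$. Let $\Lambda_M$ have entries $\infty$ on $M$ and $0$ elsewhere. Limits in $n$ are always taken first, with $d$ and $m$ fixed.

### 2.1 The Plug-in Region

**Assumption 2.1.** The observations $(x_i,y_i)$ are independent copies of $(X,Y)$, where $Y=X^\top\beta_*+\varepsilon$, and:

(a) $\mathbb E[\varepsilon\mid X]=0$, $\mathbb E\|X\|^4<\infty$ and $\Sigma=\mathbb EXX^\top\succ0$;

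(b) $\sigma_0^2\le\mathbb E[\varepsilon^2\mid X]\le\nu\sigma_0^2$ for some $\sigma_0>0$;

(c) $\Theta$ has full column rank and $\beta_*\notin\operatorname{col}(\Theta)$.

For a base norm $g$ and $\lambda_j\in[0,\infty]$, set
$$c_\Lambda(v)=g(v)^2+\sum_j\lambda_j(\theta_j^\top v)^2,\qquad \varphi_\Lambda(\xi)=\sup\{\xi^\top v:c_\Lambda(v)\le1\}.$$
READ takes $g=\|\cdot\|_q$. Let $\hat\beta$ be the least squares estimator, with residuals $\hat\varepsilon_i$. Let $\hat\sigma^2$, $\hat\Sigma$ and $\hat V$ be the sample means of $\hat\varepsilon_i^2$, $x_ix_i^\top$ and $\hat\varepsilon_i^2x_ix_i^\top$. They are consistent for $\sigma^2=\mathbb E\varepsilon^2$, $\Sigma$ and $V=\mathbb E\varepsilon^2XX^\top$. Algorithm 1 of WSL uses the convex conjugate $\hat\psi_\Lambda^*$ of
$$\hat\psi_\Lambda(\xi)=\frac1{4n}\sum_{i=1}^n\varphi_\Lambda^2\big(\hat\varepsilon_i\xi-(x_i^\top\xi)\hat\beta\big).$$

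Let $\hat\eta(\Lambda)$ be the $(1-\alpha)$-quantile of $\hat\psi^*_\Lambda$ under $N(0,\hat V)$, computed without Monte Carlo error. The RWPI radius is $\hat\eta(\Lambda)/n$. Multiplying it by $a$ gives the region
$$\hat{\mathcal C}(\Lambda;a)=\hat\beta+n^{-1/2}\{u:\hat\psi^*_\Lambda(\hat\Sigma u)\le a\,\hat\eta(\Lambda)\},$$
and $a=1$ is the region of WSL. With $H_n=\sqrt n\,\hat\Sigma(\hat\beta-\beta_*)\rightsquigarrow N(0,V)$,
$$\beta_*\in\hat{\mathcal C}(\Lambda;a)\iff\rho_n(\Lambda):=\hat\psi_\Lambda^*(H_n)/\hat\eta(\Lambda)\le a.$$

Put $\hat b_\Lambda=\varphi^2_\Lambda(\hat\beta)$. With probability tending to one, it is positive for all $\Lambda$. For $q=2$, Lemma B.1 gives $\hat\psi^*_\Lambda(z)=z^\top\hat\Gamma_\Lambda^{-1}z$, where
$$\hat\Gamma_\Lambda=\hat\sigma^2\Psi_\Lambda+\hat b_\Lambda\hat\Sigma,\qquad\Psi_\Lambda=(I+\Theta\Lambda\Theta^\top)^{-1}.$$
Inverses involving infinite entries of $\Lambda$ are understood as limits.

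### 2.2 The Price of Tuning

**Definition 2.1.** For $g=\|\cdot\|_q$, let $A_q(m,\nu)$ be the infimum of the numbers $a$ such that
$$\liminf_{n\to\infty}\Pr\{\beta_*\in\hat{\mathcal C}(\hat\Lambda;a)\}\ge1-\alpha$$
for every $d$, every model satisfying Assumption 2.1 and every data-dependent $\hat\Lambda$.

**Theorem 2.1.** *Let $1\le\nu\le m$.*

1. *For every $q\in[1,\infty]$,*
$$c_\alpha\,\nu\log(em/\nu)\le A_q(m,\nu)\le C_\alpha\,\nu\log(em/\nu).$$
2. *As $m/\nu\to\infty$, $\;A_2(m,\nu)=(2+o(1))\,\nu\log(m/\nu)$.*

*For $q=2$ and each fixed $K\ge2$, both lower bounds hold when $\hat\Lambda$ is restricted to $K$-fold cross-validation over a fixed finite list.*

## 3 Lower Bounds for Cross-Validation

### 3.1 A Family of Equally Good Sources

Fix an integer $1\le k\le m$, let $J=\lfloor m/k\rfloor$, and take disjoint groups $B_1,\dots,B_k\subseteq[m]$ of size $J$. Let $d=k+m$, with coordinate vectors $f_1,\dots,f_k,e_1,\dots,e_m$, and let $\bar f=k^{-1}\sum_if_i$. Define
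$$\theta_j=f_i-\bar f+(\nu k)^{-1/2}e_j\quad(j\in B_i),\qquad\beta_*=\tau\mathbf 1,$$
where $\tau>0$ and $\mathbf 1$ is the all-ones vector. For ungrouped indices let $\theta_j=e_j$.

With probability $1/2$, the $f$-coordinates of $X$ are $\pm\sqrt2$, the others vanish, and $\varepsilon=\pm1$. Otherwise the $e$-coordinates are $\pm\sqrt2$, the others vanish, and $\varepsilon=\pm\sqrt\nu$. All signs are independent and uniform. Then $\Sigma=I$ and $V=\operatorname{diag}(I_k,\nu I_m)$. Since $\bar f$ is orthogonal to every source but not to $\beta_*$, Assumption 2.1 holds.

The candidates are the $\Lambda_M$ for which $M$ contains exactly one index from each group and no others. The $f$-parts of these sources sum to zero, so $L_M$ contains the high-variance direction
$$u_M=k^{-1/2}\sum_{j\in M}e_j.$$
Each candidate is calibrated for one such direction, while the selector chooses among $J^k$ of them.

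### 3.2 Coverage After Selection

Cross-validation means Algorithm B1 of WSL, with $q=2$ and $n$ a multiple of $K$. On each training set, of size $n_t=n(K-1)/K$, it minimizes
$$\sqrt{\mathrm{MSE}(\beta)}+\sqrt{\hat\eta(\Lambda)/n_t}\;\varphi_\Lambda(\beta),$$
with $\hat\eta$ recomputed on that set. It selects the candidate with the least average held-out squared error.

Let $\zeta_1,\dots,\zeta_k$ be independent maxima of $J$ independent standard normal variables. Let $\chi$ be the $(1-\alpha)$-quantile of the independent sum $\nu\chi_1^2+\gamma\chi^2_{k-1}$, where $\gamma=(1+1/k)/(1+1/(\nu k))$.

**Theorem 3.1.** *In the model of Section 3.1, let $q=2$ and let $\hat\Lambda$ be selected by $K$-fold cross-validation. For every $a>0$,*
$$\limsup_{\tau\downarrow0}\limsup_{n\to\infty}\Pr\{\beta_*\in\hat{\mathcal C}(\hat\Lambda;a)\}\le\Pr\Big\{\frac\nu k\Big(\sum_{i=1}^k\zeta_i\Big)^2\le a\chi\Big\}.$$
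*For an arbitrary base norm, the same bound holds for the rule that minimizes $u_M^\top\hat\beta$.*

When $k=\nu=a=1$, the right side is $(1-\alpha/2)^m-(\alpha/2)^m$. This gives the following.

**Corollary 3.1.** *For each $m\ge2$ and $K\ge2$, there is a fixed homoscedastic regression with bounded data, $m$ orthonormal sources and $m$ candidates in which*
$$\limsup_{n\to\infty}\Pr\{\beta_*\in\hat{\mathcal C}(\hat\Lambda;1)\}\le(1-\alpha/2)^m$$
*after $K$-fold cross-validation. Every hypothesis of Proposition B.1 of WSL holds except uniqueness of the limiting minimizer.*

With 45 sources, a nominal 95% region can therefore cover less than a third of the time.

**Remark 3.1.** In this example cross-validation picks the source that looks *least* aligned with $\hat\beta$. That source receives the smallest RWPI radius and hence gives the least biased fit. Its region is narrow in the coordinate with the most negative estimation error.

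## 4 Simultaneous Calibration

Define $D(0)=0$, $D(t)=t\log(em/t)$ for $0<t\le m$, and $D(t)=m$ for $t>m$. This function is concave and nondecreasing.

### 4.1 The Euclidean Base Norm

The correction can depend on the effective dimension $\hat t(\Lambda)=\hat b_\Lambda\operatorname{tr}(\hat\Sigma\hat\Gamma_\Lambda^{-1})$ of the selected region. With $\bar t=\max(t,\nu)$, put
$$E(t)=D(t)+2\log(1+t)+\log(1/\alpha),\qquad a(t)=\Big\{1+\sqrt{2\nu E(\bar t)/\bar t}\Big\}^2.$$

**Theorem 4.1.** *Under Assumption 2.1, with $q=2$ and $1\le\nu\le m$, every data-dependent $\hat\Lambda$ satisfies*
$$\liminf_{n\to\infty}\Pr\big\{\beta_*\in\hat{\mathcal C}\big(\hat\Lambda;a(\hat t(\hat\Lambda))\big)\big\}\ge1-\alpha.$$
*Moreover, $a(t)\le a(\nu)=\{1+\sqrt{2E(\nu)}\}^2$ for all $t$.*

The factor $a(t)$ tends to one as $t/(\nu m)\to\infty$. Tuning is expensive only when the selected region constrains few directions.

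### 4.2 Arbitrary Base Norms

**Theorem 4.2.** *Under Assumption 2.1, with $1\le\nu\le m$, every base norm $g$ and every data-dependent $\hat\Lambda$ satisfy*
$$\liminf_{n\to\infty}\Pr\{\beta_*\in\hat{\mathcal C}(\hat\Lambda;C_\alpha D(\nu))\}\ge1-\alpha.$$

The constant does not depend on $g$, on $d$, or on the conditioning of $\Sigma$ and $\Theta$.

## 5 General Smooth Losses

WSL also define their region for a general smooth loss $\ell$. Write $h=-\nabla_\beta\ell$, and evaluate $\Xi=(\nabla_xh)^\top$, $\Sigma=-\mathbb E\nabla_\beta h$ and $V=\operatorname{Cov}(h)$ at $\beta_*$. For $q=2$, the statistic is $z^\top\hat\Gamma_\Lambda^{-1}z$, where $\hat\Gamma_\Lambda$ is the plug-in version of $\Gamma_\Lambda=\mathbb E\,\Xi^\top\Psi_\Lambda\Xi$. The center $\hat\beta$ is the empirical risk minimizer.

Call the model *regular* if $V$ and all $\Gamma_{\Lambda_M}$ are positive definite, their plug-in estimates are consistent, and $H_n\rightsquigarrow N(0,V)$.

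**Theorem 5.1.** *Let $q=2$ and $2\le m<d$.*

1. *In every regular model, the inflation $a=\{1+\sqrt{2m\log d+2\log(1/\alpha)}\}^2$ gives limiting coverage at least $1-\alpha$ for every $\hat\Lambda$.*
2. *There is a regular model with a quadratic loss, orthonormal sources and $\Sigma=V=I$ in which some selection rule requires $a\ge c_\alpha m\log(ed/m)$.*

The two bounds have the same order when $d\ge m^2$.

## 6 Discussion

The uniqueness condition of WSL cannot be dropped, and Theorem 2.1 measures the cost of doing without it. A data-driven inflation does not avoid this cost. In the examples behind part 2, $\rho_n(\hat\Lambda)\ge(2-o(1))\nu\log(m/\nu)$ with limiting probability $1-o(1)$. Any valid inflation must then be this large with probability at least $1-\alpha-o(1)$.

These are worst-case results for the plug-in region tuned on the full sample. They do not apply to selection on independent data, and they do not show that the particular grids in the experiments of WSL undercover. The cross-validation example uses exact quantiles, since Monte Carlo error could break its ties differently. We have not determined the leading constant for $q\ne2$.

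# SUPPLEMENTARY MATERIAL

## A Proofs of Statements

We use four published facts about a centered Gaussian vector $Z$. For (G1) and (G3), see Ledoux and Talagrand (1991, Chapters 1 and 3).

- **(G1)** Let $\operatorname{Cov}Z\preceq\omega I$ and let $f$ be 1-Lipschitz. A one-sided deviation of $f(Z)$ from its mean or median by at least $\sqrt{2\omega y}$ has probability at most $e^{-y}$.
- **(G2)** For symmetric convex $B$, $\Pr(Z\in x+B)\le\Pr(Z\in B)$. Hence the quantiles of a seminorm of $Z$ are nondecreasing in the covariance (Anderson, 1955).
- **(G3)** For a seminorm $N$, $\mathbb EN(Z)^2\le C\{\operatorname{med}N(Z)\}^2$.
- **(G4)** If $Q$ is a positive semidefinite quadratic form in $Z$ with mean one, then $\Pr(Q<x)\le\Pr(\chi_1^2<x)$ for $x<1$ (Roosta-Khorasani et al., 2015, Theorem 2 of the arXiv version).

Since $\Pr(\chi_1^2<1)<0.7$, (G4) shows that the $(1-\alpha)$-quantile of such a form is at least its mean.

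### A.1 Proof of Theorem 3.1

It suffices to prove the bound along sequences $n\to\infty$ and $\tau\to0$ with $\tau\ge n^{-1/8}$. Indeed, a failure of the iterated limit would produce such a sequence along which the bound fails.

Write $r_n=n^{-1/2}$, so that $r_n=o(\tau^2)$. Least squares residuals and estimation errors do not depend on $\tau$. There are finitely many folds and candidates, so all remainders below are uniform over them.

Let $Z\sim N(0,V)$ and $M=\{j_1,\dots,j_k\}$ with $j_i\in B_i$. The orthogonal complement of $u_M$ in $L_M$ consists of the vectors
$$\sum_it_i\{f_i+(\nu k)^{-1/2}e_{j_i}\},\qquad\sum_it_i=0.$$
These are orthogonal to $\mathbf 1$ and to $Vu_M=\nu u_M$, and they satisfy $v^\top Vv=\gamma\|v\|^2$. Hence $\chi$ is the $(1-\alpha)$-quantile of $\|P_MZ\|^2$. With $\Psi=I-P_M$, we also have
$$\Psi\mathbf 1=\mathbf 1-\sqrt k\,u_M,\qquad b:=\|\Psi\beta_*\|^2=m\tau^2.$$

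*Step 1: the training radius.* A subscript $l$ on a hatted quantity means that fold $l$ is omitted. Let $S_l$ be the sample mean of $x_ix_i^\top$ on fold $l$. Each of $\hat\Sigma_l-I$, $S_l-I$, $\hat V_l-V$, $\hat\sigma_l^2-\sigma^2$ and $\hat\beta_l-\beta_*$ is $O_p(r_n)$. Because the folds are balanced,
$$K^{-1}\sum_l(\hat\beta_l-\beta_*)=r_nH_n+O_p(r_n^2).\tag{A1}$$

Let $\chi(y)$ be the $(1-\alpha)$-quantile of $Z^\top(P_M+y\Psi)Z$. By permutation symmetry within groups, it does not depend on $M$.

We claim that it is Lipschitz on $[0,1]$. In polar coordinates, the distribution function of the form is $\mathbb EF\{x/(U_1+yU_2)\}$. Here $F$ is the $\chi_d^2$ distribution function, $U_1>0$ almost surely, and $0\le U_2\le\nu$. With $t=x/(U_1+yU_2)$, the derivatives of the integrand in $x$ and $y$ are $tF'(t)/x$ and $-t^2F'(t)U_2/x$. Both are bounded on $[\chi(0),\chi(1)]\times[0,1]$. The expectation of the first is continuous and positive on this compact set. The mean value theorem proves the claim.

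In the semidefinite order, $\hat\Gamma_l$ is within a factor $1+O_p(r_n)$ of $\sigma^2\Psi+\hat b_lI$. By (G2),
$$\hat\eta_l=\{1+O_p(r_n)\}\;\hat b_l^{-1}\,\chi\big(\hat b_l/(\sigma^2+\hat b_l)\big).$$
Also $\hat b_l-b=2\tau(\Psi\mathbf 1)^\top(\hat\beta_l-\beta_*)+O_p(r_n^2)$. Put $\eta=b^{-1}\chi(b/(\sigma^2+b))$, which is of order $\tau^{-2}$ and does not depend on $M$. Then
$$\frac{\hat\eta_l}\eta=1-\frac2{m\tau}(\mathbf 1-\sqrt k\,u_M)^\top(\hat\beta_l-\beta_*)+O_p(r_n).\tag{A2}$$

*Step 2: the training fit.* Let $\tilde\beta_l$ be the READ fit, $\Delta_l=\hat\beta_l-\tilde\beta_l$ and $\delta=\hat\eta_l/n_t$. The optimality condition is
$$\hat\Sigma_l\Delta_l=\{\delta(\hat\sigma_l^2+\Delta_l^\top\hat\Sigma_l\Delta_l)\}^{1/2}\,w,$$
where $w$ is a subgradient of $\|\Psi\cdot\|$ at $\tilde\beta_l$.

Since $\|w\|\le1$ and $\delta=O_p(r_n^2/\tau^2)$, we get $\Delta_l=O_p(r_n/\tau)=o_p(\tau)$. With probability tending to one, $\Psi\tilde\beta_l\neq0$ and $w=\Psi\tilde\beta_l/\|\Psi\tilde\beta_l\|$. The optimality condition now gives
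$$\Delta_l=\sigma\sqrt\delta\,\{w+O_p(r_n)\}.$$
Thus $\Psi\hat\beta_l=\Psi\tilde\beta_l+\Psi\Delta_l$ is a positive multiple of $w$ plus $O_p(r_n^2/\tau)$. It also equals $\Psi\beta_*+O_p(r_n)$. Therefore $w=w_M+O_p(r_n/\tau)$, where $w_M=\Psi\mathbf 1/\sqrt m$. Consequently,
$$n_t\Delta_l^\top S_l\Delta_l=\sigma^2\hat\eta_l\{1+O_p(r_n)\},\qquad\sqrt{n_t}\,\Delta_l=\sigma\sqrt\eta\,\{w_M+O_p(r_n/\tau)\}.\tag{A3}$$

*Step 3: the criterion.* Let $G_l$ be $\sqrt{n_t}$ times the mean of $x_i(y_i-x_i^\top\hat\beta_l)$ on fold $l$. Then $G_l=O_p(1)$, and (A1) gives $\sum_lG_l=O_p(r_n)$. This is the cancellation used by WSL.

If $\mathrm{CV}_0$ denotes the cross-validation error of least squares, then exactly
$$n_t\{\mathrm{CV}(M)-\mathrm{CV}_0\}=K^{-1}\sum_l\{2\sqrt{n_t}\,\Delta_l^\top G_l+n_t\Delta_l^\top S_l\Delta_l\}.$$
By (A3), the linear terms sum to $O_p(\sqrt\eta\,r_n/\tau)=O_p(\eta r_n)$. Equations (A1)–(A3) yield
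$$\frac{n_t\{\mathrm{CV}(M)-\mathrm{CV}_0\}}{\sigma^2\eta}=1-\frac{2r_n}{m\tau}\mathbf 1^\top H_n+\frac{2\sqrt k\,r_n}{m\tau}\{u_M^\top H_n+O_p(\tau)\}.$$
Only the last term depends on $M$. The selected set therefore satisfies
$$u_{\hat M}^\top H_n=\min_Mu_M^\top H_n+o_p(1)\rightsquigarrow-\sqrt{\nu/k}\,\sum_i\zeta_i.\tag{A4}$$
The rule minimizing $u_M^\top\hat\beta$ also satisfies (A4), because $u_M^\top\beta_*$ does not depend on $M$.

*Step 4: the selected region.* Allow any base norm, and let $\Lambda=\Lambda_M$. The seminorm $\varphi_\Lambda$ has kernel $L_M$, and $\hat b_\Lambda\to0$ in probability. The function $(\hat b_\Lambda\hat\psi_\Lambda^*)^{1/2}$ is the support function of $\{\xi:4\hat\psi_\Lambda(\xi)\le\hat b_\Lambda\}$.

By the definition of $\hat\psi_\Lambda$, this set contains $\{\xi\in L_M:\xi^\top\hat\Sigma\xi\le1\}$. By Lemma B.1, it is contained in
$$\{\xi:\xi^\top\hat\Sigma\xi\le1,\ \varphi_\Lambda^2(\xi)\le\hat b_\Lambda/\hat\sigma^2\}.$$
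It therefore converges in probability, in Hausdorff distance, to the unit ball of $L_M$. Hence $\hat b_\Lambda\hat\eta(\Lambda)\to\chi$ in probability, and
$$\rho_n(\Lambda_M)=\|P_MH_n\|^2/\chi+o_p(1)\ge(u_M^\top H_n)^2/\chi+o_p(1).$$
Combine this with (A4) and the portmanteau theorem. ∎

### A.2 Reduction of the Upper Bounds to a Gaussian Problem

By Lemma B.1 and conjugation, $\hat b_\Lambda\hat\psi^*_\Lambda(z)$ is within a factor 2 of
$$\min_v\{(\hat b_\Lambda/\hat\sigma^2)\,c_\Lambda(v)+(z-v)^\top\hat\Sigma^{-1}(z-v)\},$$
with equality when $q=2$. Replacing $\hat\Sigma,\hat V$ by $\Sigma,V$ changes this expression and its Gaussian quantile by factors $1+o_p(1)$, uniformly in $\Lambda$. For the quantile this uses (G2).

Now change variables by $z\mapsto\sigma_0^{-1}\Sigma^{-1/2}z$, keeping the names $g$, $\Theta$, $V$ and $H_n$ for the transformed objects. Then $I\preceq V\preceq\nu I$. After a rescaling of $\Lambda$, the expression is proportional to a member of the family
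$$N_{s,\Lambda}(z)^2=\min_v\{\mathsf c(v)+\|z-v\|^2\},\qquad\mathsf c(v)=s\,g(v)^2+\sum_j\lambda_j(\theta_j^\top v)^2.$$
We treat $s>0$ and $\Lambda$ as free parameters, and set $\mu_{s,\Lambda}^2=\mathbb EN_{s,\Lambda}(Z)^2$ for $Z\sim N(0,V)$.

If $\varphi$ is dual to $\sqrt{\mathsf c}$, the dual norm of $N=N_{s,\Lambda}$ satisfies
$$N_*(\xi)^2=\varphi(\xi)^2+\|\xi\|^2,\qquad\xi^\top V\xi=\mathbb E(\xi^\top Z)^2\le\mu_{s,\Lambda}^2N_*(\xi)^2.\tag{A5}$$
For deterministic numbers $a_{s,\Lambda}\ge1$, consider
$$T(z)=\sup_{s,\Lambda}\frac{N_{s,\Lambda}(z)^2}{a_{s,\Lambda}\,\mu_{s,\Lambda}^2}.$$
This function is convex and 2-homogeneous, and (A5) gives $T(z)\le z^\top V^{-1}z$. Thus $T$ is continuous, $T(H_n)\rightsquigarrow T(Z)$ and $\Pr\{T(Z)=1\}=0$.

The $(1-\alpha)$-quantile of $N_{s,\Lambda}(Z)^2$ is at least $\mu_{s,\Lambda}^2$ when $q=2$, by (G4). In general it is at least $c\mu_{s,\Lambda}^2$, by (G3). It remains to show that $\Pr\{T(Z)\le1\}\ge1-\alpha$ for suitable $a_{s,\Lambda}$.

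### A.3 Proof of Theorem 4.1

After the change of variables, $g(v)^2=v^\top Sv$ for a fixed $S\succ0$. Hence $N_{s,\Lambda}(z)^2=z^\top Az$, where
$$A=I-(I+sS+\Theta\Lambda\Theta^\top)^{-1}.$$
By Lemma B.2, $A$ is a convex combination of its values at the corners $\Lambda_M$, with $s$ fixed.

Let $\varrho_1\ge\varrho_2\ge\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and orthonormal eigenvectors of the compression of $S$ to $L_M^\perp$. The corner value is
$$P_M+\sum_i\frac{s\varrho_i}{1+s\varrho_i}v_iv_i^\top.$$
Its coefficients are nonincreasing and lie in $[0,1]$. It is therefore a convex combination of the projections $P_M+\sum_{i\le p}v_iv_i^\top$, $p\ge0$, which do not depend on $s$.

Each $M$ contributes at most one projection of rank $r$, and only if $|M|\le r$. There are thus at most $e^{D(r)}$ projections of rank $r$. Since $\sum_{r\ge1}(1+r)^{-2}<1$, (G1) shows that with probability at least $1-\alpha$ all of them satisfy
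$$\|PZ\|\le\sqrt{\operatorname{tr}(PV)}+\sqrt{2\|PVP\|_{\rm op}E(r)},\qquad r=\operatorname{rank}P.\tag{A6}$$

Work on this event. The function $E$ is positive, concave and nondecreasing, so $\min(1,\nu/r)E(r)\le E(\nu)$. Also $\|PVP\|_{\rm op}\le\min(1,\nu/r)\operatorname{tr}(PV)$. Squaring (A6) and averaging gives
$$Z^\top AZ\le a(\nu)\operatorname{tr}(AV).$$
Alternatively, use $\|PVP\|_{\rm op}\le\nu$, followed by the inequalities of Minkowski and Jensen. With $t=\operatorname{tr}A\le\operatorname{tr}(AV)$, this gives
$$\sqrt{Z^\top AZ}\le\sqrt{\operatorname{tr}(AV)}+\sqrt{2\nu E(t)}.$$
Together, the two bounds give $Z^\top AZ\le a(t)\operatorname{tr}(AV)$ for all $(s,\Lambda)$.

Finally, $\hat t=\{1+o_p(1)\}t$ uniformly in $\Lambda$. Since $E$ is nondecreasing and $E(t)/t$ is nonincreasing, we have $a(\hat t)=\{1+o_p(1)\}a(t)$ uniformly, and $a(t)\le a(\nu)$. Section A.2 completes the proof. ∎

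### A.4 Proof of Theorem 4.2

We show that $N(Z)^2\le C_\alpha D(\nu)\mu^2$ for all $(s,\Lambda)$ with probability at least $1-\alpha$. We split the family according to $\mu=\mu_{s,\Lambda}$.

*Case 1: $\mu^2\le1/2$.* By (A5), $\|\xi\|^2\le N_*(\xi)^2/2$, so $N_*^2\le2\varphi^2$. Duality gives $\mathsf c/2\le N^2\le\mathsf c$. In particular, every $\lambda_j$ is finite. Therefore
$$\frac{N(Z)^2}{\mu^2}\le2\max\Big\{\frac{g(Z)^2}{\mathbb Eg(Z)^2},\ \max_j\frac{(\theta_j^\top Z)^2}{\theta_j^\top V\theta_j}\Big\}.$$
The right side does not involve $(s,\Lambda)$. By Markov's inequality and a union bound, it is at most $C_\alpha\log(em)\le C_\alpha D(\nu)$ with probability at least $1-\alpha/2$.

*Case 2: $2^{l-1}<\mu^2\le2^l$ for an integer $l\ge0$.* Let $W=I+2^{-l}V$. Define $\tilde N$ as $N$, with $(z-v)^\top W^{-1}(z-v)$ in place of $\|z-v\|^2$. By (A5),
$$N_*(\xi)^2\le\tilde N_*(\xi)^2=N_*(\xi)^2+2^{-l}\xi^\top V\xi\le2N_*(\xi)^2,$$
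so $N^2/2\le\tilde N^2\le N^2$.

In the coordinates $W^{-1/2}z$, the norms $\tilde N$ form a family of the original type, whose base norm and sources depend only on $l$. The covariance becomes $VW^{-1}$, with eigenvalues between $1/2$ and $\omega_l=\min(\nu,2^l)$.

Let $\Psi_\Lambda$ and $t=\operatorname{tr}(I-\Psi_\Lambda)$ refer to these coordinates. Dropping the term $s\,g(v)^2$ shows that $z^\top(I-\Psi_\Lambda)z\le\tilde N(z)^2$. Taking expectations gives $t\le2\mu^2\le2^{l+1}$. The quantity $\mu_{s,0}$ of the new family is at most $\mu$.

Apply Lemma B.4 with $y=l+\log(4/\alpha)$. The failure probabilities sum over $l$ to less than $\alpha/2$. Outside these events,
$$\frac{N(Z)^2}{\mu^2}\le C\big[1+\omega_l2^{-l}\{D(2^{l+1})+1+l+\log(4/\alpha)\}\big]\le C_\alpha D(\nu).$$
The last step uses $D(2r)\le2D(r)$, $\min(1,\nu/r)D(r)\le D(\nu)$ and $\omega_l2^{-l}l\le\nu\le D(\nu)$. ∎

### A.5 Proof of Theorem 2.1

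Theorems 4.1 and 4.2 give the upper bounds, since $E(\nu)=(1+o(1))\nu\log(m/\nu)$ as $m/\nu\to\infty$.

For the lower bounds we apply Theorem 3.1. Chebyshev's inequality gives
$$\chi\le\nu+k+\sqrt{2(\nu^2+4k)/\alpha}.$$
Gaussian maxima satisfy $\operatorname{Var}\zeta_i\le1$ and $\mathbb E\zeta_i\ge c\sqrt{\log J}$. Hence, after decreasing $c$,
$$\Pr\Big\{k^{-1}\Big(\sum_i\zeta_i\Big)^2>c\,k\log J\Big\}\ge\frac12\qquad(k\ge1,\ J\ge2).\tag{A7}$$
For large $k\log J$, this is Chebyshev's inequality. For the finitely many remaining pairs, it follows from continuity of the distribution.

For part 1 with $m\ge2$, take $k=\lceil\nu/3\rceil$. Then $J\ge\max\{2,m/(2\nu)\}$ and $\chi\le C_\alpha\nu$. If $a\le c_\alpha\nu\log(em/\nu)$, (A7) makes the limiting coverage less than $0.7$ for some fixed $\tau>0$. For $m=1$, Theorem 3.1 gives $A_q\ge1$ directly.

For part 2, take $k=\lceil\nu\log(m/\nu)\rceil$. Then $\chi\le(1+o(1))k$, $\log J\sim\log(m/\nu)$, and $k^{-1}\sum_i\zeta_i=(1+o_p(1))\sqrt{2\log J}$. It follows that
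$$\frac{\nu}{k\chi}\Big(\sum_i\zeta_i\Big)^2\ge(2-o_p(1))\,\nu\log(m/\nu).\qquad∎$$

### A.6 Proof of Theorem 5.1

*Proof of (1).* For matrices $C_i\succeq0$, the polynomial $\det(\sum_it_iC_i)$ has nonnegative coefficients, by Cauchy–Binet. The quantity $\xi^\top\operatorname{adj}(\sum_it_iC_i)\xi$ is the coefficient of $t_0$ in $\det(t_0\xi\xi^\top+\sum_it_iC_i)$. Hence the adjugate is a polynomial with positive semidefinite coefficients.

Apply this first to $I+\sum_j\lambda_j\theta_j\theta_j^\top$, whose adjugate is affine in each $\lambda_j$. For finite $\Lambda$, it shows that $\Gamma_\Lambda$ is a positive multiple of $\sum_M(\prod_{j\in M}\lambda_j)C_M$, with fixed $C_M\succeq0$.

Apply it again to this sum. Then $\Gamma_\Lambda^{-1}$ is a positive multiple of a polynomial with positive semidefinite coefficients and degree at most $d-1$ in each $\lambda_j$. All the $\Gamma_\Lambda^{-1}$ therefore lie in the cone generated by at most $d^m$ fixed matrices $Q\succeq0$. This cone is closed, so it also covers infinite entries of $\Lambda$.

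By (G1), each generator satisfies $Z^\top QZ\le a\operatorname{tr}(QV)$ except with probability $\alpha d^{-m}$. These inequalities pass to the cone. By Lemma B.2, $\hat\Gamma_\Lambda$ and $\Gamma_\Lambda$ are the same convex combination of their corner values, so they agree to a factor $1+o_p(1)$ uniformly in $\Lambda$. Conclude by (G4), as in Section A.2.

*Proof of (2).* Let the $\theta_j=e_j$ be coordinate vectors of $\mathbb R^d$, and write $p_j=(1+\lambda_j)^{-1}$. Set $k=\lfloor m/2\rfloor$ and $J=\lfloor d/k\rfloor$. Label $kJ$ coordinates by $(i,r)\in[k]\times[J]$, and let $\xi'$ collect the rest. For $L>1$, define
$$\xi^\top Q_0\xi=\sum_i\Big(\sum_r\xi_{ir}-\sum_r\xi_{1r}\Big)^2+\|\xi'\|^2,$$
$$\xi^\top Q_{2i-1}\xi=\sum_rL^r\xi_{ir}^2,\qquad\xi^\top Q_{2i}\xi=\sum_rL^{-r}\xi_{ir}^2,$$
with $Q_m=0$ if $m$ is odd.

For a choice $(r_1,\dots,r_k)\in[J]^k$, take $p_{2i-1}=L^{-J-r_i}$ and $p_{2i}=L^{-J+r_i}$, with $p_m=1$ if $m$ is odd. Then $\Gamma=Q_0+\sum_jp_jQ_j$ is positive definite, and
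$$L^J\xi^\top\Gamma\xi=L^J\xi^\top Q_0\xi+\sum_{i,r}(L^{r-r_i}+L^{r_i-r})\xi_{ir}^2.$$
As $L\to\infty$, this form increases to $2\|\xi\|^2$ on the span of $u=k^{-1/2}\sum_ie_{ir_i}$, and to infinity elsewhere. Thus $(L^J\Gamma)^{-1}\to uu^\top/2$.

We now realize these matrices, up to a small perturbation, with the loss $\ell(x,y;\beta)=\frac12\|\beta-T_yx\|^2$. Fix $\epsilon>0$. Decompose $Q_0+\epsilon I,Q_1,\dots,Q_m$ into rank-one terms $w_yw_y^\top$, indexed by $y=2,\dots,N$. Let $j(y)=j$ for a term of $Q_j$ with $j\ge1$, and $j(y)=d$ for a term of $Q_0+\epsilon I$. Take $Y$ uniform on $[N]$.

- For $y\ge2$, let $X=0$ and $T_y=\sqrt N\,w_ye_{j(y)}^\top$.
- For $y=1$, let $T_1=\epsilon I$, and let $X$ have independent uniform coordinates $\pm\sqrt N/\epsilon$.

Then $\beta_*=0$, $\Sigma=V=I$ and
$$\Gamma_\Lambda=Q_0+\sum_jp_jQ_j+\epsilon I+\epsilon^2\Psi_\Lambda/N.$$
The data are bounded, and the model is regular.

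Select $r_i$ to maximize $\hat\beta_{ir}$ over $r$. Let $n\to\infty$, then $\epsilon\to0$, then $L\to\infty$. The law of $\rho_n(\hat\Lambda)$ converges to that of $k^{-1}(\sum_i\zeta_i)^2$ divided by the $(1-\alpha)$-quantile of $\chi^2_1$. Since $k\ge m/3$ and $J\ge\max(2,d/m)$, (A7) proves the claim for some fixed $L$ and $\epsilon$. ∎

## B Auxiliary Results

### B.1 The Empirical Profile

**Lemma B.1.** *For every base norm,*
$$\max\{\hat\sigma^2\varphi_\Lambda^2(\xi),\ \hat b_\Lambda\xi^\top\hat\Sigma\xi\}\le4\hat\psi_\Lambda(\xi)\le2\{\hat\sigma^2\varphi_\Lambda^2(\xi)+\hat b_\Lambda\xi^\top\hat\Sigma\xi\}.$$
*For $q=2$, $4\hat\psi_\Lambda(\xi)$ equals the sum of the two terms.*

*Proof.* The upper bound is the triangle inequality. If $c_\Lambda(v)\le1$, then $\varphi_\Lambda(z)\ge|v^\top z|$ for all $z$. The normal equations $\sum_i\hat\varepsilon_ix_i=0$ therefore give
$$4\hat\psi_\Lambda(\xi)\ge\hat\sigma^2(v^\top\xi)^2+(v^\top\hat\beta)^2\,\xi^\top\hat\Sigma\xi.$$
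Maximize either term over $v$. For $q=2$, expand the square and use the same equations. ∎

### B.2 Averaging Over Subsets of Sources

The remaining lemmas use the notation of Section A.2.

**Lemma B.2.** *For $B\succ0$, the matrix $(B+\Theta\Lambda\Theta^\top)^{-1}$ is a convex combination of its values at the $\Lambda_M$. In particular, $\Psi_\Lambda=\sum_M\pi_M(I-P_M)$ for a probability vector $\pi$. For every base norm and all $s,z$, this $\pi$ satisfies*
$$N_{s,\Lambda}(z)^2\le\sum_M\pi_MN_{s,\Lambda_M}(z)^2.$$

*Proof.* The first assertion is the classical averaging identity. By the Sherman–Morrison formula, the inverse moves monotonically along a segment as one $\lambda_j$ goes from $0$ to $L$. Treating the coordinates in turn writes its value at any point of $[0,L]^m$ as a convex combination of its values on $\{0,L\}^m$. Truncate $\Lambda$ at $L$, let $L\to\infty$, and take a convergent subsequence of the weights.

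For the inequality, let $v_M\in L_M^\perp$ attain the minimum defining $N_{s,\Lambda_M}(z)^2$, and set $\bar v=\sum_M\pi_Mv_M$. For every $\xi$,
$$2\xi^\top\bar v-\xi^\top\Psi_\Lambda\xi=\sum_M\pi_M\{2v_M^\top(I-P_M)\xi-\|(I-P_M)\xi\|^2\}\le\sum_M\pi_M\|v_M\|^2.$$
The supremum of the left side over $\xi$ is $\|\bar v\|^2+\sum_j\lambda_j(\theta_j^\top\bar v)^2$. Adding $\|z\|^2-2z^\top\bar v$ to both sides gives
$$\sum_j\lambda_j(\theta_j^\top\bar v)^2+\|z-\bar v\|^2\le\sum_M\pi_M\|z-v_M\|^2.$$
Convexity of $g^2$ finishes the proof. ∎

### B.3 The Effect of Linear Constraints

**Lemma B.3.** *If $V\preceq\omega I$, then $\mathbb EN_{s,\Lambda_M}(Z)\le C\{\mu_{s,0}+\sqrt{\omega|M|}\}$ for every base norm.*

*Proof.* The case $M=\emptyset$ is immediate. Let $k=|M|\ge1$, $P=P_M$ and $\mu=\mu_{s,0}$. For $u\in L_M^\perp$ and $p\in L_M$, define a norm by
$$|u+p|_M^2=\min\{s\,g(v)^2+\|u-(I-P)v\|^2:Pv=p\}.$$
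Then $|u|_M\le\|u\|$ on $L_M^\perp$. With $U=(I-P)Z$,
$$N_{s,\Lambda_M}(Z)^2=\|PZ\|^2+|U|_M^2,\qquad\min_{p\in L_M}|U+p|_M\le N_{s,0}(Z).$$

Let $\mathsf m$ be the median of $|U|_M$. By Markov's inequality, with probability at least $1/4$ both $|U|_M\le\mathsf m$ and $|U+p|_M\le2\mu$ for some $p\in L_M$. Such a $p$ satisfies $|p|_M\le\mathsf m+2\mu$.

This ball in the $k$-dimensional space $L_M$ has a net of radius $r=(\mathsf m+2\mu)/4$ with at most $9^k$ points. Hence some deterministic $p_0$ satisfies
$$\Pr\{|U+p_0|_M\le2\mu+r\}\ge9^{-k}/4.$$
The set of $u\in L_M^\perp$ in this event has diameter at most $4\mu+2r=5\mu+\mathsf m/2$. It lies in a translate of the ball of that radius, so (G2) gives
$$\Pr\{|U|_M\le5\mu+\mathsf m/2\}\ge9^{-k}/4.$$
Comparing this with the lower tail in (G1) yields $\mathsf m/2\le5\mu+\sqrt{2\omega\log(4\cdot9^k)}$. Finally, $\mathbb E|U|_M\le\mathsf m+C\sqrt\omega$ and $\mathbb E\|PZ\|\le\sqrt{\omega k}$. ∎

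**Lemma B.4.** *Let $V\preceq\omega I$ and $y\ge0$. With probability at least $1-e^{-y}$, for all $s$ and $\Lambda$,*
$$N_{s,\Lambda}(Z)^2\le C\big[\mu_{s,0}^2+\omega\{D(t)+1+y\}\big],\qquad t=\operatorname{tr}(I-\Psi_\Lambda).$$

*Proof.* For integers $j\ge0$, let
$$\bar N_{j,M}=\sup\{N_{s,\Lambda_M}:\mu_{s,0}^2\le2^j\omega\}.$$
The index set is nonempty because $\mu_{s,0}\to0$ as $s\to0$. The norms increase with $s$ and are bounded by $\|\cdot\|$. Thus $\bar N_{j,M}$ is 1-Lipschitz. Lemma B.3 and monotone convergence bound its mean by $C\sqrt{\omega(2^j+|M|)}$.

Apply (G1) at level $y+1+j+|M|+D(|M|)$. There are at most $e^{D(k)}$ sets of size $k$, so the total failure probability is at most $e^{-y-1}(1-e^{-1})^{-2}<e^{-y}$. Since $|M|\le D(|M|)$, on the complementary event
$$\bar N_{j,M}(Z)^2\le C\omega\{2^j+D(|M|)+y\}\quad\text{for all }j,M.$$

Given $s$, choose the least $j$ with $\mu_{s,0}^2\le2^j\omega$. Then $2^j\omega\le\omega+2\mu_{s,0}^2$. Now average over $M$ using Lemma B.2. Since $\sum_M\pi_M|M|=t$, concavity gives $\sum_M\pi_MD(|M|)\le D(t)$. ∎
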